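# Optimal Hardness of Learning a Single Non-Monotone Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of efficiently learning one neuron depends on the norm of its weights. The examples come from an arbitrary distribution on the unit ball of $\mathbb R^M$, and the labels satisfy $\mathbb E[y\mid x]=\sigma(\langle w,x\rangle)$ with $\|w\|\le B$. The link $\sigma$ is Lipschitz and piecewise monotone, and it approaches its limits at $\pm\infty$ exponentially fast. Information-theoretically, the number of samples needs to grow only like $\log B$.

Let $k$ be the largest number of times that $\sigma$ crosses one of its two limits. We show that for polynomial-time algorithms the optimal exponent of $B$ in the sample complexity is exactly $2k$. The lower bound applies to improper learners and assumes that worst-case lattice problems are hard. We also prove an unconditional version for statistical query algorithms.

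In particular, time $\mathrm{poly}(M,1/\varepsilon,\log B)$ is achievable if and only if both limits are extreme values of $\sigma$. It is achievable for a ReLU or a Gaussian bump, whereas for a GELU or SiLU neuron the optimal dependence is $B^2$.

## 1 Introduction

Learning a single neuron, or generalized linear model, is one of the basic problems of supervised learning. We study it with no assumption on the shape of the input distribution and with labels that follow the model exactly. This is the probabilistic concept setting of [KS94].

**Definition 1.1.** A non-constant link $\sigma:\mathbb R\to[0,1]$ is *regular* if

- it is $1$-Lipschitz,
- $\mathbb R$ splits into finitely many intervals, say $r$, on each of which $\sigma$ is monotone, and
- its limits $\ell_\pm=\sigma(\pm\infty)$ satisfy $|\sigma(\pm z)-\ell_\pm|\le e^{-\Omega(z)}$ as $z\to\infty$.

A *$(\sigma,B)$-distribution* is a distribution of pairs $(x,y)\in\mathbb R^M\times[0,1]$ with $\|x\|\le1$ and
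$$\mathbb E[y\mid x]=F(x):=\sigma(\langle w,x\rangle)\quad\text{for some }\|w\|\le B .$$
The learner knows $\sigma$ and $B$ and receives samples. With probability $2/3$, it must output an efficiently computable $h:\mathbb R^M\to[0,1]$, of any form, with $\mathrm{err}(h):=\mathbb E(h(x)-F(x))^2\le\varepsilon$.

Minimizing the empirical loss over a net of weight vectors solves this problem with $\mathrm{poly}(M,1/\varepsilon)\cdot\log B$ samples, in exponential time. Thus large weights, which arise when the features are badly conditioned, cost almost nothing statistically. We ask what they cost an efficient algorithm.

**Monotone Links.** For monotone $\sigma$, the Isotron and GLMtron algorithms [KS09, KKKS11] run in time $\mathrm{poly}(M,B,1/\varepsilon)$. Monotonicity also gives a convex surrogate loss, which in logistic regression is the negative log-likelihood. Such a loss can be minimized in time polylogarithmic in $B$.

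**Non-Monotone Links.** Two of the most widely used activations are not monotone: $\mathrm{GELU}(z)=z\cdot\mathbb P[N(0,1)\le z]$ and $\mathrm{SiLU}(z)=z/(1+e^{-z})$. Both resemble the ReLU but dip slightly below zero. Non-monotone links are well studied under Gaussian or otherwise restricted inputs [Wu22, DPLB24, SGD26]. For arbitrary inputs one can use kernel methods [SSS11, GK19], whose guarantees are exponential in $B$. To our knowledge it was open which links are tractable in this setting, and whether a GELU is any harder than a ReLU.

**Known Lower Bounds.** Existing hardness results use a periodic link [SZB21], labels corrupted by an adversary [DKMR22a, DKRS22], or a growing number of neurons [DV21, Tie24]. They do not apply to one well-specified neuron with a bounded number of monotone pieces.

### 1.1 Results

For $c\in[0,1]$, let $s(c)$ be the number of sign changes of $\sigma-c$. That is, $s(c)$ is the largest $j$ for which $\sigma-c$ takes nonzero values of alternating sign at some points $z_0<\dots<z_j$. The *crossing number* of $\sigma$ is
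$$k=\max\{s(\ell_-),s(\ell_+)\}.$$

**Theorem 1.2** (Informal version of Theorems 4.1 and 5.1). *Let $\sigma$ be a regular link with crossing number $k$.*

1. *There is a learner that uses $B^{2k}\cdot\mathrm{poly}(M,1/\varepsilon,\log B)$ samples and time polynomial in this number.*
2. *Suppose that $k\ge1$ and that worst-case lattice problems are hard. Then for no $\delta>0$ is there a learner that uses $B^{2k-\delta}\cdot\mathrm{poly}(M,1/\varepsilon)$ samples and time $\mathrm{poly}(M,B,1/\varepsilon)$.*

The table gives some examples. We turn an activation $a$ into a link by clipping $(1+a)/2$ to $[0,1]$, rescaling the argument if necessary.

| Activation | $k$ | Dependence on $B$ |
|---|---|---|
| ReLU, softplus, tanh | $0$ | polylogarithmic |
| $e^{-z^2}$, $\lvert z\rvert$, $z^2$ | $0$ | polylogarithmic |
| GELU, SiLU | $1$ | $B^2$ |
| $j$-th derivative of $e^{-z^2}$ | $j$ | $B^{2j}$ |

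We add four comments.

- We have $k=0$ exactly when each limit equals $\inf\sigma$ or $\sup\sigma$. Under the lattice assumption, this condition characterizes learnability in time $\mathrm{poly}(M,1/\varepsilon,\log B)$. It is strictly weaker than monotonicity.
- Clipping plays no role in the lower bound for GELU or SiLU. The bound holds for labels in $\{\pm1\}$ whose conditional mean is exactly $a(\langle w,x\rangle)$. See the end of Section 4.1.
- For statistical query (SQ) algorithms, the corresponding lower bound is unconditional and holds for constant $\varepsilon$ (Theorem A.1).
- Our hard instances have binary labels, so they say nothing about noiseless real labels or additive Gaussian noise. We do not optimize the exponents of $M$ and $1/\varepsilon$, which in the algorithm depend on $\sigma$.

## 2 Techniques

We start from the lower bound of Nasser and Tiegel [NT22] for halfspaces with Massart noise. Along a hidden direction, their examples lie on a comb of thin intervals. On the central teeth, the label is encoded by a tiny displacement. On the outer teeth there is no displacement, and the label is independent of the example. A low-degree polynomial can read the displacement on the central teeth, and it does not have to follow the comb any further.

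**The lower bound.** A neuron can express such a distribution when $\sigma$ crosses a limit $\ell=\sigma(-\infty)$. Its argument will be a polynomial that is very negative on the outer teeth, where the neuron then outputs $\ell$. In the center the polynomial magnifies the displacement, and the neuron outputs values on both sides of $\ell$ that average to $\ell$. Magnifying a displacement of size $\rho$ takes weights of norm about $1/\rho$.

A reduction from lattice problems does not know the hidden direction, so it cannot tell central teeth from outer ones. We therefore displace every sample, after multiplying it by a random scalar close to $1$. The multiplication leaves the tooth at the origin thin and blurs all the others.

On a blurred tooth, a displacement would normally bias the label by about $\rho$. With $k$ crossings we can arrange the displacements as a $k$-th divided difference, which reduces the bias to about $\rho^k$. A learner with far fewer than $\rho^{-2k}\approx B^{2k}$ samples cannot notice this bias.

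**The algorithm.** For each level $c$, some polynomial of degree $s(c)$ has the same sign as $\sigma-c$. Evaluated at $\langle w,x\rangle$, it is affine in $(w,w^{\otimes2},\dots,w^{\otimes r})$. We use these polynomials as cuts in the ellipsoid method.

They are large only when $|\langle w,x\rangle|$ is large, and then $F(x)$ is close to a limit. If $c$ is far from the limits, such examples carry signal in proportion to their noise. If $c$ is a limit, they carry only noise, of size $O(B^k)$. Averaging it out takes about $B^{2k}$ samples.

### 2.1 Comparison with [NT22] and Other Work

From [NT22] we take the tiny displacement and the uninformative outer region. The polynomial embedding goes back to [DK22]. Combs whose teeth widen away from the origin appear in [DK22], and in a reduction from LWE in [DKMR22b]. The construction of [NT22] was used in [DMRT25] to prove SQ hardness of multiclass classification with random label noise. There, one class occupies the outer region and has the average label distribution of the others. This is the closest earlier use of the idea that we know.

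The new ingredient in our lower bound is the displacement of order $k$, applied along a public direction. It reproduces the conditional means that a given link prescribes, accurately enough to obtain the exact exponent.

The algorithm borrows outlier removal from [BFKV98, DV04] and noisy cutting planes from [Coh97, CKMY20]. Mixing two adjacent levels so that a test vanishes is a standard device in calibrated forecasting [FH21].

## 3 Preliminaries

Constants in asymptotic notation may depend on $\sigma$ and on other parameters declared constant. Logarithms are natural. We assume that we can evaluate $\sigma$ and solve $\sigma(t)=c$ on each monotone piece. As usual, we suppress the rounding of real numbers.

For a unit vector $v\in\mathbb R^n$, the *homogeneous continuous LWE distribution* $H_v$ is the law of $X=Tv+X^\perp$. Here $X^\perp$ is a standard Gaussian on $v^\perp$, and $T$ is independent of $X^\perp$. With $\gamma=2\sqrt n$ and a parameter $\beta\in(0,1)$, the law of $T$ is the mixture of
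$$N\Big(\frac{\sqrt{2\pi}\,\gamma j}{\beta^2+\gamma^2},\ \frac{\beta^2}{\beta^2+\gamma^2}\Big),\qquad j\in\mathbb Z,$$
with weights proportional to $e^{-\pi j^2/(\beta^2+\gamma^2)}$. This is the distribution of [BRST21], scaled by $\sqrt{2\pi}$.

**Assumption 3.1.** No polynomial-time quantum algorithm solves GapSVP in the worst case within any fixed polynomial factor.

**Fact 3.2** ([BRST21, Corollary 3.2 and Section 4]). *Let $\beta$ be an inverse polynomial in $n$. Under Assumption 3.1, no polynomial-time algorithm distinguishes, with advantage $1-o(1)$, samples of $N(0,I_n)$ from samples of $H_v$ for a uniformly random $v$.*

The components of $T$ have spacing at least $1/\sqrt n$ and standard deviation at most $\beta/(2\sqrt n)$. The central one has weight at least $1/(4\sqrt n)$. For $\beta\le1/n$ and large $n$, Gaussian tail bounds therefore give
$$\mathbb P[|T|\le\beta]\ge\frac1{5\sqrt n},\qquad \mathbb P\Big[\beta<|T|<\frac1{2\sqrt n}\Big]\le e^{-\Omega(n)},\qquad\mathbb P\Big[\|X\|>\frac n2\Big]\le e^{-\Omega(n)}.\tag{3.1}$$

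Finally, for any constant $\ell$, expanding the square shows that
$$\mathrm{err}(h)\ge\mathbb E(F-\ell)^2-2\,\mathbb E[(y-\ell)(h-\ell)].\tag{3.2}$$

## 4 Hardness Result

**Theorem 4.1.** *Let $\sigma$ be regular with crossing number $k\ge1$, and let $\delta,C>0$. Under Assumption 3.1, no algorithm learns all $(\sigma,B)$-distributions with labels in $\{0,1\}$ using $B^{2k-\delta}(M/\varepsilon)^C$ samples and time $(MB/\varepsilon)^C$.*

Replacing $\sigma(z)$ by $\sigma(-z)$ does not change the problem. So we assume that $\ell:=\ell_-$ has $s(\ell)=k$. Since $\sigma$ takes values on both sides of $\ell$, we have $0<\ell<1$. The next proposition, proved in Section 4.1, lists what we need from the construction.

**Proposition 4.2.** *Fix an integer $a\ge5$ and let*
$$\rho=n^{-a},\qquad\beta=\rho^{2k+1}/n,\qquad M=n+n^2,\qquad B=n^6/\rho .$$
*There is a polynomial-time randomized map from $X\in\mathbb R^n$ to $(x,y)\in\mathbb R^M\times\{0,1\}$ with the following properties for large $n$.*

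1. *If $X\sim N(0,I_n)$, then $|\mathbb E[(y-\ell)\phi(x)]|=O(n\rho)$ for every $\phi:\mathbb R^M\to[-1,1]$.*
2. *If $X\sim H_v$ and $|v_1|\ge1/n$, then there is a $(\sigma,B)$-distribution $D_v$ with binary labels and $\mathbb E(F-\ell)^2=\Omega(1/\sqrt n)$. For every $N$, the total variation distance between $N$ independent outputs of the map and $N$ samples of $D_v$ is $O(\sqrt N(n^3\rho)^k)$.*

*Proof of Theorem 4.1.* Suppose that the learner exists. Set $\varepsilon=1/n$ and choose $a\ge5$ with $a\delta>18k+3C$. The learner's sample size $N$ then satisfies
$$N(n^3\rho)^{2k}\le B^{-\delta}n^{18k}(2n^3)^C=o(1).$$

We build a distinguisher for Fact 3.2. In one trial, it maps $N$ samples by Proposition 4.2 and runs the learner on them, enforcing the time bound. Let $h$ be the hypothesis, clipped to $[0,1]$. The distinguisher estimates $\mathbb E[(y-\ell)(h(x)-\ell)]$ from $n^3$ fresh outputs of the map. It makes $n$ independent trials and accepts if some estimate exceeds $1/n$. This takes polynomial time. By Hoeffding's inequality, all estimates are accurate to $1/(2n)$ with probability $1-o(1)$.

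If the input is Gaussian, every estimated quantity is $O(n\rho)=o(1/n)$ by item 1. The distinguisher rejects with probability $1-o(1)$.

If the input is $H_v$, then $|v_1|\ge1/n$ with probability $1-O(n^{-1/2})$. Fix such a $v$. By item 2, each trial produces an $h$ with $\mathrm{err}(h)\le1/n$ on $D_v$ with probability at least $2/3-o(1)$. For this $h$, inequality (3.2) gives $\mathbb E_{D_v}[(y-\ell)(h-\ell)]=\Omega(1/\sqrt n)$. By item 2 with $N=1$, the same holds for the outputs of the map. The distinguisher accepts with probability $1-o(1)$, contradicting Fact 3.2. ∎

### 4.1 Hard Distributions

**Displacements.** Fix rationals $u_0<\dots<u_k$ at which $\sigma-\ell$ is nonzero and alternates in sign. The divided-difference coefficients
$$\psi_j=\pm\prod_{i\ne j}(u_j-u_i)^{-1}$$
also alternate, and $\sum_j\psi_jP(u_j)=0$ for every polynomial $P$ of degree less than $k$. Choose the global sign so that $\psi_j$ has the sign of $\sigma(u_j)-\ell$.

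Let $f_0,\dots,f_k\in[0,1]$ satisfy $f_j=\sigma(u_j)+o(1)$. For large $n$ the numbers $\psi_j/(f_j-\ell)$ are positive, and we normalize them to probabilities $\mu_j$. A *labeled displacement* $(u,y)$ is drawn by picking $j\sim\mu$, setting $u=u_j$, and drawing $y\sim\mathrm{Ber}(f_j)$. By construction,
$$\mathbb E[(y-\ell)P(u)]=0\qquad\text{whenever }\deg P<k.\tag{4.1}$$

Adding such a displacement to a smooth random vector reveals very little about the label.

**Lemma 4.3.** *Let $W$ be independent of $(u,y)$ and have density $e^{E}$. Let $b$ and $z$ be vectors and let $0<\alpha\le1$. Suppose that for $1\le i\le k$ and $|t|\le\max_j|u_j|$, the $i$-th derivative of $t\mapsto E(z-tb)$ is $O(\alpha^i)$. Then*
$$\big|\mathbb E[y\mid W+ub=z]-\ell\big|=O(\alpha^k).$$

*Proof.* Let $G(t)=\exp(E(z-tb)-E(z))$. On the stated interval, $G=\Theta(1)$. Its $k$-th derivative is $G$ times a sum of products of derivatives of the exponent, each product of total order $k$. Hence $G^{(k)}=O(\alpha^k)$. By Bayes' rule,
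$$\mathbb E[y\mid W+ub=z]-\ell=\frac{\mathbb E[(y-\ell)G(u)]}{\mathbb E\,G(u)}.$$
By (4.1), the Taylor polynomial of $G$ of degree $k-1$ contributes nothing to the numerator. The remainder is $O(\alpha^k)$. ∎

*Proof of Proposition 4.2.* Let $p(\omega)=\omega-n\rho\,\omega^2$ and $f_j=\sigma(p(u_j))=\sigma(u_j)+o(1)$. Given $X$, independently draw a labeled displacement $(u,y)$ and a scalar $g\sim N(1,n^{-2})$. Let
$$Z=gX+\rho u\,e_1,\qquad x=\frac{(Z,\;Z\otimes Z)}{2n^2}\cdot\mathbf 1[\|Z\|\le n],$$
and output $(x,y)$. Note that $\|x\|\le1$.

Call a draw *typical* if $g\in[\frac12,\frac32]$ and $\|X\|\le n/2$. When $X\sim H_v$, we also require $|T|\notin(\beta,\frac1{2\sqrt n})$. A draw is typical with probability $1-e^{-\Omega(n)}$, and then $\|Z\|\le n$.

*The Gaussian case.* Condition on $g\in[\frac12,\frac32]$. The vector $W=gX$ has log-density $-\|z\|^2/(2g^2)$ up to a constant. For $\|z\|\le n$, Lemma 4.3 applies with $b=\rho e_1$ and $\alpha=n\rho$. So $|\mathbb E[y\mid g,Z]-\ell|=O(n\rho)$ on typical draws, which proves item 1.

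*The target neuron.* Now let $X\sim H_v$ with $|v_1|\ge1/n$, and put
$$\omega=\frac{\langle v,Z\rangle}{\rho v_1}=u+\frac{gT}{\rho v_1},\qquad w=2n^2\Big(\frac{v}{\rho v_1},\ -\frac{n\,v\otimes v}{\rho v_1^2}\Big).$$
Then $\|w\|\le4n^5/\rho\le B$, and $\langle w,x\rangle=p(\omega)$ whenever $\|Z\|\le n$. Define $D_v$ by keeping $x$ and redrawing the label from $\mathrm{Ber}(F(x))$, where $F(x)=\sigma(\langle w,x\rangle)$. This is a $(\sigma,B)$-distribution.

Call a draw *central* if $|T|\le\beta$ and *outer* if $|T|\ge\frac1{2\sqrt n}$. On a typical central draw with $u=u_j$, we have $|\omega-u_j|\le2\beta n/\rho=2\rho^{2k}$. Hence
$$|F(x)-f_j|=O(\rho^{2k}).\tag{4.2}$$
Together with (3.1), this gives $\mathbb E(F-\ell)^2=\Omega(1/\sqrt n)$.

On a typical outer draw, $|\omega|\ge\frac1{4\sqrt n\rho}-O(1)\ge\frac2{n\rho}$. Hence $p(\omega)\le-|\omega|\le-n$, and
$$|F(x)-\ell|\le e^{-\Omega(n)}.\tag{4.3}$$

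*Outer draws hide the label.* Condition on an outer value of $T$. Use the linear coordinates $z\mapsto(\langle v,z\rangle/T,\,z^\perp)$, where $z^\perp$ is the projection onto $v^\perp$. In these coordinates $Z=W+ub$, with
$$W=(g,\;gX^\perp),\qquad b=\rho\,(v_1/T,\;e_1^\perp),\qquad\|b\|\le2\sqrt n\,\rho .$$
Up to a constant, the log-density of $W$ is
$$E(g,\zeta)=-\frac{n^2(g-1)^2}2-(n-1)\log|g|-\frac{\|\zeta\|^2}{2g^2}.$$
On the region $\frac14\le g\le2$, $\|\zeta\|\le n$, its derivatives of orders $1,\dots,k$ along unit vectors are $O(n^2)$. For a typical draw, all points within distance $O(\|b\|)$ of $W$ lie in this region. Lemma 4.3 with $\alpha=n^3\rho$ gives
$$|\mathbb E[y\mid T,Z]-\ell|=O((n^3\rho)^k)\quad\text{on typical outer draws}.\tag{4.4}$$

*The distance to $D_v$.* Let $y'$ be an independent $\mathrm{Ber}(\ell)$ bit on outer draws, and let $y'=y$ otherwise. We use the inequality
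$$\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(\ell))\le\frac{(q-\ell)^2}{\ell(1-\ell)}.$$
By (4.4), the KL divergence of $(T,Z,y)$ from $(T,Z,y')$ is $O((n^3\rho)^{2k})$, since atypical draws contribute only $e^{-\Omega(n)}$. By additivity and Pinsker's inequality, $N$ copies of $(x,y)$ and $N$ copies of $(x,y')$ are at distance $O(\sqrt N(n^3\rho)^k)$.

Given $(X,g,u)$, inequalities (4.2) and (4.3) let us couple $y'$ with the label of $D_v$ so that, overall, they differ with probability $O(\rho^{2k})$. Over $N$ samples this adds $O(N\rho^{2k})$. That term is dominated by the previous one whenever $\sqrt N(n^3\rho)^k\le1$, and otherwise item 2 is trivial. ∎

For GELU and SiLU we can take $u_0=-\frac12$ and $u_1=\frac12$. Then $\langle w,x\rangle\le\frac12+o(1)$ on all typical draws, so the clipping is inactive there. Moving the atypical draws to $x=0$ changes $D_v$ by $e^{-\Omega(n)}$. After this change, the conditional mean of $2y-1$ is exactly the unclipped activation.

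## 5 A Matching Algorithm

**Theorem 5.1.** *Let $\sigma$ be regular with crossing number $k\ge0$, and let $B\ge3$ and $\varepsilon\le\frac12$. There is an algorithm that achieves error $2\varepsilon$ on every $(\sigma,B)$-distribution with probability $2/3$. It uses $B^{2k}(M\log(B)/\varepsilon)^{O(1)}$ samples and time polynomial in this number.*

### 5.1 Test Polynomials

Let $c\in[0,1]$, and note that $s(c)\le r$. By continuity, there are $s(c)$ zeros $t_i$ of $\sigma-c$ that split $\mathbb R$ into intervals on which $\sigma-c$ is alternately nonnegative and nonpositive. Let $P_c(z)=\pm\prod_i(z-t_i)$, with the matching sign. The Lipschitz property gives $|z-t_i|\ge|\sigma(z)-c|$. Since also $|\sigma(z)-c|\le1$,
$$P_c(z)(\sigma(z)-c)\ge0\qquad\text{and}\qquad|P_c(z)|\ge|\sigma(z)-c|^r.\tag{5.1}$$
At the extreme levels, $P_0=1$ and $P_1=-1$.

For a large constant $C_0$, set
$$\xi=\varepsilon^{(r+1)/2},\qquad\eta=(\varepsilon/\log B)^{C_0},\qquad\Delta=\eta/B^k .$$
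Choose a grid of $O(1/\eta)$ levels from $0$ to $1$ with gaps at most $\eta$. We require that it contain $\ell_-$ and $\ell_+$, and that every neighbor of a limit be at distance exactly $\Delta$ from it. Every pair of adjacent levels contains a level that is not a limit. Fix one such level and call it the *reference level* $\bar c$ of the pair.

Choose $L=O(\log(1/\Delta))$, with $L\ge1$, so that $|\sigma(\pm z)-\ell_\pm|\le\Delta/2$ for $z\ge L$ and the roots of $P_{\ell_\pm}$ lie in $[-L,L]$. All other grid levels are at distance at least $\Delta$ from the limits, so the roots of their polynomials also lie in $[-L,L]$. Because $L=O(C_0\log(B)/\varepsilon)$, taking $C_0$ large makes $\eta(2L)^r$ an arbitrarily small constant multiple of $\xi$.

**Lemma 5.2.** *Let $Q$ be a convex combination of the polynomials of two adjacent levels, with reference level $\bar c$. For all $|z|\le B$,*
$$Q(z)(\sigma(z)-\bar c)\ \ge\ \frac12|\sigma(z)-\bar c|^{r+1}+\frac\Delta4|Q(z)|-\frac\xi{16}.$$

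*Proof.* By the triangle inequality, it suffices to treat $Q=P_c$, where $c$ is one of the two levels.

Suppose first that $c$ is a limit or that $|z|\le L$. If $c$ is a limit, then $|c-\bar c|=\Delta$ and $|P_c(z)|=O(B^k)$. Otherwise $|c-\bar c|\le\eta$ and $|P_c(z)|\le(2L)^r$. In both situations, $(|c-\bar c|+\Delta)|P_c(z)|=O(\eta(2L)^r)$. By (5.1),
$$P_c(z)(\sigma(z)-\bar c)-\Delta|P_c(z)|\ \ge\ |\sigma(z)-c|^{r+1}-O(\eta(2L)^r).$$
Replacing $c$ by $\bar c$ on the right costs at most $(r+1)\eta$, and the claim follows.

Suppose now that $c$ is not a limit and $|z|>L$. Then $\sigma(z)$ is within $\Delta/2$ of a limit, while the interval between $c$ and $\bar c$ is at distance at least $\Delta$ from both limits. So $\sigma(z)-\bar c$ has the sign of $\sigma(z)-c$ and absolute value at least $\Delta/2$. By (5.1),
$$P_c(z)(\sigma(z)-\bar c)=|P_c(z)|\,|\sigma(z)-\bar c|\ \ge\ \frac\Delta4|P_c(z)|+\frac12|\sigma(z)-c|^r|\sigma(z)-\bar c|.$$
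Replacing $c$ by $\bar c$ in the last term costs at most $r\eta$. ∎

### 5.2 Cutting Planes

We search over tuples $\theta=(\theta_1,\dots,\theta_r)$ with $\theta_j\in(\mathbb R^M)^{\otimes j}$. This space has dimension $d\le rM^r$. The target is $\theta^*=(w,w^{\otimes2},\dots,w^{\otimes r})$, which satisfies $\|\theta^*\|+1\le R:=2rB^r$. For a polynomial $P(z)=\sum_{j\le r}a_jz^j$, write
$$P[\theta,x]=a_0+\sum_{j\ge1}a_j\langle\theta_j,x^{\otimes j}\rangle,\qquad\text{so that}\qquad P[\theta^*,x]=P(\langle w,x\rangle).$$

Every $\theta$ defines a hypothesis $h_\theta$. Given $x$, take the first adjacent levels $c<c'$ with $P_c[\theta,x]>0\ge P_{c'}[\theta,x]$. They exist because $P_0=1$ and $P_1=-1$. Let $h_\theta(x)$ be their reference level.

Let $Q_x$ be the convex combination of $P_c$ and $P_{c'}$ with $Q_x[\theta,x]=0$. Write $a_j$ for its coefficients and put $\varphi(x)=(a_jx^{\otimes j})_{1\le j\le r}$. This vector can be computed from $\theta$ and $x$, and
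$$\|\varphi(x)\|\le A:=(2L)^r,\qquad\langle\theta^*-\theta,\varphi(x)\rangle=Q_x(\langle w,x\rangle).\tag{5.2}$$

A few examples with very large values of $Q_x$ could dominate the label noise. The following lemma, proved in Appendix B, removes them without knowledge of $w$. Let
$$\Gamma=1+\frac{4d}\xi\log(1+4A^2R^2).$$

**Lemma 5.3.** *Given $\varphi_1,\dots,\varphi_N\in\mathbb R^d$ of norm at most $A$, one can efficiently find a set $S$ of at least $(1-\xi/4)N$ indices such that, for all $\|b\|\le2R$,*
$$\Big(\frac1N\sum_{i\in S}\langle b,\varphi_i\rangle^2\Big)^{1/2}\le1+\frac{\sqrt\Gamma}N\sum_{i\in S}|\langle b,\varphi_i\rangle| .$$

Given $\theta$, draw $N$ fresh samples, apply Lemma 5.3 to $\varphi_i=\varphi(x_i)$, and compute
$$g=\frac1N\sum_{i\in S}(y_i-h_\theta(x_i))\,\varphi_i .$$

**Lemma 5.4.** *If $\|\theta\|\le R$ and $\mathrm{err}(h_\theta)>\varepsilon$, then $\langle\theta^*-\theta,g\rangle\ge\xi/8$, except with probability $2e^{-N\Delta^2/(8\Gamma)}$.*

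*Proof.* Let $q_i=\langle\theta^*-\theta,\varphi_i\rangle$, and define $m_1=\frac1N\sum_{S}|q_i|$ and $m_2=(\frac1N\sum_{S}q_i^2)^{1/2}$.

By Jensen's inequality, $\mathbb E|F-h_\theta|^{r+1}\ge\xi$. The empirical mean of $|F-h_\theta|^{r+1}$ is therefore at least $3\xi/4$, except with probability $e^{-N\xi^2/8}$. Restricting the sum to $S$ loses at most $\xi/4$. By (5.2) and Lemma 5.2,
$$\frac1N\sum_{i\in S}q_i\,(F(x_i)-h_\theta(x_i))\ \ge\ \frac\xi4+\frac\Delta4m_1-\frac\xi{16}.$$

Now condition on $x_1,\dots,x_N$, which fixes $S$ and the $q_i$. The variables $q_i(y_i-F(x_i))$ are independent, have mean zero, and lie in intervals of length $|q_i|$. By Hoeffding's inequality and Lemma 5.3, except with probability $e^{-N\Delta^2/(8\Gamma)}$,
$$\frac1N\sum_{i\in S}q_i\,(y_i-F(x_i))\ \ge\ -\frac{\Delta\,m_2}{4\sqrt\Gamma}\ \ge\ -\frac\Delta4(1+m_1).$$
When we add the two displays, the terms with $m_1$ cancel. The claim follows because $\Delta\le\xi/4$. ∎

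*Proof of Theorem 5.1.* Run the ellipsoid method for $J=O(d^2\log(RA/\xi))$ rounds, starting from the ball of radius $R$. Let $\theta$ be the current center.

- If $\|\theta\|>R$, keep the halfspace $\{\theta':\langle\theta'-\theta,\theta\rangle\le0\}$.
- Otherwise, record $h_\theta$, compute $g$ from $N=O(\Gamma\Delta^{-2}\log J)$ fresh samples, and keep $\{\theta':\langle\theta'-\theta,g\rangle\ge0\}$. If $g=0$, stop.

With probability $0.9$, the conclusion of Lemma 5.4 holds in every round to which it applies. Suppose that this happens and that all recorded hypotheses have error above $\varepsilon$. Then $g\ne0$ in every round. Since $\|g\|\le A$, no cut removes any point of the ball of radius $\xi/(8A)$ around $\theta^*$. However, each round multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$. After $J$ rounds the ellipsoid is too small to contain that ball, a contradiction.

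So some recorded hypothesis has error at most $\varepsilon$. The squared loss $\mathbb E(y-h)^2$ differs from $\mathrm{err}(h)$ by a constant independent of $h$. Hence $O(\varepsilon^{-2}\log J)$ further samples select a hypothesis of error at most $2\varepsilon$ with probability $0.9$.

Finally, $\Delta^{-2}=B^{2k}\eta^{-2}$, and each of $J$, $\Gamma$ and $1/\eta$ is polynomial in $M\log(B)/\varepsilon$. ∎

## References

- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- [BLPR19] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML 2019.
- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
- [CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS 2020.
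- [Coh97] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. FOCS 1997.
- [DK22] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.
- [DKMR22a] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS 2022.
- [DKMR22b] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.
- [DKRS22] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for learning single neurons with Massart noise. NeurIPS 2022.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DMRT25] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
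- [DPLB24] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
- [FH21] D. Foster, S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.
- [GK19] S. Goel, A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. COLT 2019.
- [KKKS11] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS 2011.
- [KS94] M. Kearns, R. Schapire. Efficient distribution-free learning of probabilistic concepts. *JCSS*, 1994.
- [KS09] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.
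- [NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.
- [SGD26] When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.
- [SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
- [Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.
- [Wu22] L. Wu. Learning a single neuron for non-monotonic activation functions. AISTATS 2022.

## A An Unconditional SQ Lower Bound

An SQ algorithm asks for expectations of $[-1,1]$-valued functions of $(x,y)$ and receives them to accuracy $\tau$. The quantity $1/\tau^2$ plays the role of the sample size. In this model we can displace many central teeth, as in [NT22], and this gives hardness at constant error.

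**Theorem A.1.** *Let $\sigma$ be regular with crossing number $k\ge1$. There is $\varepsilon_0>0$, depending only on $\sigma$, such that the following holds for every constant $b\ge4$, large $M$, and $B=M^b$. Any SQ algorithm that learns $(\sigma,B)$-distributions to error $\varepsilon_0$ with queries of accuracy $\tau=(M^3/B)^k$ makes $2^{M^{\Omega(1)}}$ queries.*

*Proof.* Keep $\ell$ and $u_0,\dots,u_k$ from Section 4, and let $\varepsilon_0=\frac12\min_j(\sigma(u_j)-\ell)^2$. Let $K$ be a large constant.

The Gauss–Hermite distribution has $K$ atoms at pairwise distance $\Omega(1/\sqrt K)$, with an absolute implied constant, and it matches the first $2K-1$ moments of $N(0,1)$. See [BLPR19] or [Tie24, Fact 3.5]. Call the atoms in $[-2,2]$ central and the others outer. There are $d=O(\sqrt K)$ central atoms, and by Chebyshev's inequality they have mass at least $3/4$. Set
$$n=\lfloor M^{1/(2d)}\rfloor-1,\qquad\rho=M^2/B,\qquad\beta=\rho^{k+1}.$$

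*The polynomial.* Let $Q$ be the monic polynomial whose roots are the central atoms. Let $S$ have degree less than $2d$ and satisfy $S(a)=0$ and $S'(a)=1$ at every central atom $a$. Choose a constant $C$ such that $S-CQ^2\le-1$ at all outer atoms, and let $p=(S-CQ^2)/\rho$. Then $p(a+\rho u_j)=u_j+O(\rho)$ at central atoms, and $p(a)\le-1/\rho$ at outer atoms.

*The one-dimensional distribution.* Draw an atom $a$.

- If $a$ is central, draw a labeled displacement $(u,y)$ with $f_j=\sigma(p(a+\rho u_j))$ and let $t_0=a+\rho u$.
- If $a$ is outer, let $t_0=a$ and $y\sim\mathrm{Ber}(\ell)$.

We adjust the weights of the atoms so that $t_0$ has exactly the Gaussian moments of degrees $0,\dots,K-1$. This linear system is an $O(\rho)$-perturbation of an invertible Vandermonde system. The weights therefore change by $O(\rho)$ and stay positive. Finally, let $t=\sqrt{1-\beta^2}\,t_0+\beta G$ with an independent $G\sim N(0,1)$.

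By (4.1) and Taylor's theorem, $\mathbb Ey=\ell$ and $\mathbb E[(y-\ell)P(t_0)]=O(\rho^k)$ for every fixed polynomial $P$. Let $\mathrm{He}_i$ denote the normalized Hermite polynomials. Passing from $t_0$ to $t$ multiplies the expectation of $\mathrm{He}_i$ by $(1-\beta^2)^{i/2}$. Hence
$$\mathbb E[\mathrm{He}_i(t)\mid y]=O(\rho^k)\qquad\text{for }1\le i<K.\tag{A.1}$$
Given $y$, the law of $t$ is a mixture of Gaussians with bounded means and variance $\beta^2$. Its $\chi^2$-divergence from $N(0,1)$ is therefore $O(1/\beta)$.

*The neuron.* For a unit vector $v\in\mathbb R^n$, let $X=tv+X^\perp$ with $X^\perp$ an independent standard Gaussian on $v^\perp$. Let
$$x=\frac{(1,X)^{\otimes2d}}{(n+1)^{2d}}\cdot\mathbf 1[\|X\|\le n],$$
padded to dimension $M$. Then $\|x\|\le1$, and there is a $w$ with $\|w\|=O(M/\rho)\le B$ such that $\langle w,x\rangle=p(t)$ whenever $\|X\|\le n$.

Let $D_v$ be the $(\sigma,B)$-distribution with this marginal, this $w$, and binary labels. We have $\mathbb E|p(t)-p(t_0)|=O(\beta/\rho)$, and $\sigma(p(a))$ is within $e^{-\Omega(1/\rho)}$ of $\ell$ at outer atoms. So $D_v$ is within total variation distance $O(\rho^k)=o(\tau)$ of the law of $(x,y)$. Moreover, $\mathbb E(F-\ell)^2\ge(\frac32-o(1))\varepsilon_0$.

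*Counting queries.* The rest is the standard argument of [DKS17]. Let $1+r_v$ be the density of $(X,y)$ with respect to $D_0=N(0,I_n)\times\mathrm{Ber}(\ell)$. In $L^2(D_0)$ we have $\|r_v\|^2=O(1/\beta)$.

Take $2^{\Omega(\sqrt n)}$ unit vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value [NT22, Fact A.1]. For two distinct vectors in this family, the Hermite expansion and (A.1) give
$$|\langle r_v,r_{v'}\rangle|\le\sum_{i\ge1}|\langle v,v'\rangle|^i\,\mathbb E_y\big(\mathbb E[\mathrm{He}_i(t)\mid y]\big)^2\le O(\rho^{2k})+O(n^{-K/4}/\beta).$$
Since $n^{K/4}=M^{\Omega(\sqrt K)}$, for large $K$ the right side is $O(\rho^{2k})\le\tau^2/8$.

Fix a query $\phi$, viewed as a function of $(X,y)$. Suppose that $m$ directions satisfy $\langle\phi,r_v\rangle>\tau/2$. By Cauchy–Schwarz, $m^2\tau^2/4\le O(m/\beta)+m^2\tau^2/8$, so $m\le\mathrm{poly}(M)$. The same bound holds for $-\phi$.

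Fix the coins of an algorithm that makes $q$ queries, and answer each query by its expectation under $D_0$. Let $h$ be the output, and append the query $(y-\ell)(h-\ell)$, whose expectation under $D_0$ is zero. For all but $(q+1)\,\mathrm{poly}(M)$ directions $v$, all of these answers are valid for $D_v$. For each such $v$, inequality (3.2) gives
$$\mathrm{err}(h)\ge\big(\tfrac32-o(1)\big)\varepsilon_0-2\tau>\varepsilon_0 .$$
Averaging over the coins and over $v$, success probability $2/3$ requires $q\ge2^{\Omega(\sqrt n)}=2^{M^{\Omega(1)}}$. ∎

## B Outlier Removal

Lemma 5.3 is a regularized form of the outlier removal in [BFKV98, DV04].

*Proof of Lemma 5.3.* Let $\lambda=(2R)^{-2}$ and
$$\Sigma=\lambda I+\frac1N\sum_{i\in S}\varphi_i\varphi_i^\top .$$
Start with $S=\{1,\dots,N\}$. While some $i\in S$ has $\varphi_i^\top\Sigma^{-1}\varphi_i>\Gamma$, remove it and update $\Sigma$.

Each removal multiplies $\det\Sigma$ by $1-\varphi_i^\top\Sigma^{-1}\varphi_i/N\le e^{-\Gamma/N}$. The determinant always lies between $\lambda^d$ and $(\lambda+A^2)^d$. So the number of removals is at most
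$$\frac{Nd}\Gamma\log(1+A^2/\lambda)\le\frac{\xi N}4 .$$

For the final set $S$ and any $\|b\|\le2R$, let $s=(b^\top\Sigma b)^{1/2}$ and $m_1=\frac1N\sum_S|\langle b,\varphi_i\rangle|$. By Cauchy–Schwarz, $|\langle b,\varphi_i\rangle|\le\sqrt\Gamma\,s$ for all $i\in S$. Hence $s^2\le1+\sqrt\Gamma\,s\,m_1$, which implies $s\le1+\sqrt\Gamma\,m_1$. The left side of the claimed inequality is at most $s$. ∎
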